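\documentclass[a4paper,12pt]{article}
\usepackage[a4paper,total={170mm,257mm},left=20mm,top=20mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{\bf Pseudo-Observations for Bivariate Survival Data\\ under Informative Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudo-observation regression for bivariate survival data assumes that censoring is independent of the failure times and of the covariates. We show that the second failure time makes it possible to relax both requirements. We let an unobserved variable with $K$ classes confound censoring with the failure times and the covariates, and leave all within-class distributions nonparametric. With one failure time, the survival function is not identified even for $K=2$. With two failure times it is identified for $K=2$, provided that the classes differ in their censoring hazards and in some covariate. With $d\ge2$ failure times it is generically identified for $K\le2^d-2$, given covariates that separate the classes, and this bound is sharp. For two failure times and two classes we construct explicit pseudo-observations and prove that the regression estimates are consistent and asymptotically normal. The rate is $n^{-1/2}$ for restricted means. For the joint survival probability at a fixed point the rate is $(\log n/n)^{1/2}$, no estimator can improve on it, and the ordinary sandwich estimator is consistent.
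\end{abstract}

{\bf keywords:} Dependent censoring; Generalized estimating equations; Identifiability; Latent classes; Multi-variate survival analysis.

\section{Introduction}
The pseudo-observations approach of \cite{andersen} replaces a censored outcome by a quantity that can be computed for every subject, and then fits a standard regression model. Its large-sample theory was developed by \cite{overgaard17}, among others. \cite{tmb} extended the approach to a pair of failure times, using the estimators of \cite{dabrowska} and \cite{linying}. Their method estimates covariate effects on a joint survival probability without a model for the dependence between the two times.

The price is the assumption that censoring is independent of both the failure times and the covariates. This can be hard to defend. In the retinopathy study analyzed by \cite{tmb}, for example, death is one of the causes of censoring, and an unrecorded severity of disease may affect both death and loss of vision. Corrections exist for censoring that depends on measured covariates \citep{binder,overgaard19}, but they do not cover an unmeasured cause. For a single failure time the obstacle is fundamental, since dependent and independent censoring cannot be told apart \citep{tsiatis}.

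Existing methods overcome this obstacle by adding structure. They assume a known copula \citep{zheng}, a parametric model \citep{czado}, an Archimedean copula with a covariate that affects only censoring \citep{tedesco}, or multiplicative effects on the hazards \citep{heckman,abbring}. For clustered data, \cite{huang} use a proportional hazards frailty model. \cite{pruitt} showed that a bivariate survival curve remains identified under conditional independence assumptions weaker than the usual one. Closest to our work is the proximal approach of \cite{ying}, which builds on \cite{miao}. It allows an unmeasured cause of censoring, and requires two measured proxies for it, one on the failure side and one on the censoring side.

In contrast, we use only the data that a bivariate regression study already contains. The key observation is that a censoring event in one coordinate can act as the censoring-side proxy for the other coordinate. This proxy is itself hidden by failures and changes with time, so the identifying equations are partial differential equations. Whether they have extra solutions depends on the number of failure times, and we find the exact threshold (Theorem~\ref{thm:id}): two, three and four failure times can accommodate $2$, $6$ and $14$ latent classes. Unlike in the usual identifiability theory for latent classes \citep{allman}, the coordinates may be arbitrarily dependent within a class. In the bivariate case we turn the argument into a regression method (Theorem~\ref{thm:est}) and show that its rate is optimal (Theorem~\ref{thm:low}).

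\section{Methods}
\subsection{The setting}\label{sec:setting}
Let $T=(T_1,\ldots,T_d)$ and $C=(C_1,\ldots,C_d)$ be failure and censoring times with values in $(0,\infty]$, and let $Z\in\mathbb R^p$ be the covariates. Follow-up stops at a fixed time, which we scale to be $1$, and we write $Q=[0,1]^d$. For each coordinate we record
\[
Y_j=\min(T_j,C_j,1),\qquad \Delta_j=I(T_j\le C_j,\,T_j\le1),\qquad \Gamma_j=I(C_j<T_j,\,C_j\le1).
\]
The data are $n$ i.i.d.\ copies of $(X,Z)$, where $X=(Y,\Delta,\Gamma)$. Inequalities between vectors hold coordinatewise.

We assume that there is an unobserved $U\in\{1,\ldots,K\}$ such that
\begin{equation}\label{eq:model}
C\indep (T,Z)\mid U .
\end{equation}
The case $K=1$ is the assumption of \cite{tmb}. For $K\ge2$, censoring may depend on the covariates and may remain informative after conditioning on them. For $y\in Q$ define
\[
G_k(y)=\Pr(C>y\mid U=k),\qquad F_k(y\mid z)=\Pr(T>y,\,U=k\mid Z=z),
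\]
and collect these functions in column vectors $G$ and $F$. The covariate-adjusted joint survival function is $S(y\mid z)=F(y\mid z)^T\one$, where $\one$ is a vector of ones.

The model $\mathcal M_K$ consists of all laws satisfying \eqref{eq:model} for which $G$ is smooth (infinitely differentiable) on $Q$ and $F(\cdot\mid z)$ is continuous on $Q$. We say that $S$ is \emph{identified} at a law if every member of $\mathcal M_K$ with the same distribution of $(X,Z)$ has the same $S(\cdot\mid z)$ for almost every $z$.

Write $[d]=\{1,\ldots,d\}$ and $\partial_A=\prod_{j\in A}\partial/\partial y_j$ for $A\subseteq[d]$. We call a law \emph{interior} if, for all $k$ and $A$, the functions $(-1)^{|A|}\partial_AF_k$ and $(-1)^{|A|}\partial_AG_k$ are continuous in $y$ and lie between two positive constants.

\subsection{Identification of the joint survival function}\label{sec:id}
Define the $K\times2^d$ and $K\times2^{d-1}$ matrices
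\[
J(y)=[\partial_AG(y)]_{A\subseteq[d]},\qquad W_j(y)=[\partial_AG(y)]_{A\not\ni j}.
\]
Given $Z=z$, the distribution of $X$ carries the same information as the row vector
\begin{equation}\label{eq:N}
N(y\mid z)=F(y\mid z)^TJ(y)
\end{equation}
(Lemma~\ref{lem:obs}). Up to sign, its entry $N_A$ is the density of being censored at $y$ in the coordinates in $A$, while still at risk in the others. We need the covariates to be related to the classes:
\begin{itemize}
\item[(R)] The matrix $E[F(y\mid Z)F(y\mid Z)^T]$ is nonsingular for $y$ in a dense subset of $Q$.
\end{itemize}
This requires $Z$ to take at least $K$ values. For $K=2$ it says that the class proportions among survivors depend on $Z$.

\begin{theorem}\label{thm:id}
\begin{enumerate}
\item[(a)] If (R) holds and every $W_j$ has rank $K$ throughout $Q$, then $S$ is identified.
\item[(b)] Let $d\ge2$ and $K\le2^d-2$. There is an integer $m_0=m_0(d,K)$ with the following property. Fix any smooth $G^0$. For Lebesgue-almost every vector $H$ of $K$ polynomials of degree at most $m_0$ with $H(0)=0$, $S$ is identified at every law in $\mathcal M_K$ that has $G=G^0+H$ and satisfies (R).
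\item[(c)] Let $K\ge K_0=\max(2,2^d-1)$. Let $J_0$ be the square matrix formed from the first $K_0$ rows of $J$, with the column $A=[d]$ deleted if $d\ge2$. Then $S$ is not identified at any interior law for which $J_0$ is invertible throughout $Q$.
\end{enumerate}
\end{theorem}

The proof is in Web Appendix A. For $d=K=2$ we have $W_1=[G,\partial_2G]$ and $W_2=[G,\partial_1G]$. When $G>0$, the rank condition in (a) then says that the censoring hazards $-\partial_j\log G_k$ differ between the two classes, for $j=1,2$. Part (b) is generic identification in the sense of prevalence \citep{hunt}.

The conditions in (c) are stable under small perturbations and are compatible with (R). For instance, $J_0$ is invertible when $G_k(y)=\exp(-\gamma_k^Ty)$ with generic positive vectors $\gamma_k$, because distinct monomials are linearly independent. Hence the bound $2^d-2$ is sharp. With $d=1$, part (c) shows that two classes already destroy identification, however informative the covariates are.

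Smoothness of $G$ excludes a single censoring variable shared by both coordinates. Two classes can be identified in that design as well.

\begin{prop}\label{prop:common}
Let $d=K=2$. Consider the model \eqref{eq:model} with $C_1=C_2$, in which the functions $G_k(c)=\Pr(C_1>c\mid U=k)$ are twice continuously differentiable on $[0,1]$ and $F(\cdot\mid z)$ is continuously differentiable on $Q$. If $[G,G']$ is invertible on $[0,1]$ and the matrix in (R) is nonsingular on the diagonal of $Q$, then $S$ is identified within this model.
\end{prop}

\subsection{Nonparametric estimators of the censoring weights}\label{sec:weights}
From here on we work in $\mathcal M_2$ with $d=2$. A weight $1/G_k$ corrects for censoring in class $k$ only. We replace it by the vectors
\begin{equation}\label{eq:eta}
\eta^{(j)}=(\eta^{(j)}_0,\eta^{(j)}_1)^T=W_j^{-1}\one,\qquad j=1,2.
\end{equation}
Thus $\eta^{(1)}_0G_k+\eta^{(1)}_1\partial_2G_k=1$ for both classes at once. These vectors play the role of the censoring bridge of \cite{ying}.

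To express them through observable quantities, choose a bounded function $a(Z)\in\mathbb R^2$, for example $(1,Z_1)^T$. Put
\[
\bar F(y)=E[a(Z)F(y\mid Z)^T],\qquad \nu_A(y)=E[a(Z)N_A(y\mid Z)]=\bar F(y)\,\partial_AG(y),
\]
and form the $2\times2$ matrices
\[
B_1=[\nu_\emptyset,\nu_2],\quad B_2=[\nu_\emptyset,\nu_1],\quad
\Lambda_1=-B_1^{-1}[\nu_1,\nu_{12}],\quad \Lambda_2=-B_2^{-1}[\nu_2,\nu_{12}].
\]
Suppose that $B_1$ and $B_2$ are invertible on $Q$. Since $B_j=\bar FW_j$, the unknown $\bar F$ cancels, and $\Lambda_j=-W_j^{-1}\partial_jW_j$ is a matrix version of the censoring hazard. Its product integrals \citep{gill} along horizontal and vertical lines are the solutions of
\[
\Phi_1(x,s;v)=I_2+\int_s^x\Lambda_1(x',v)\Phi_1(x',s;v)\,dx',\qquad
\Phi_2(v,v_0;s)=I_2+\int_{v_0}^v\Lambda_2(s,v')\Phi_2(v',v_0;s)\,dv' .
\]
We show in Lemma~\ref{lem:formula} that
\begin{equation}\label{eq:path}
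\eta^{(1)}(x,v)=\int_0^1\Phi_1(x,s;v)\,(B_1^{-1}B_2)(s,v)\,\Phi_2(v,0;s)\begin{pmatrix}1\\ s-1\end{pmatrix}ds .
\end{equation}
The formula for $\eta^{(2)}$ is obtained by exchanging the coordinates. Products of scalar hazards along a path go back to \cite{campbell}. Equation~\eqref{eq:path} uses matrix hazards and averages over the paths $(s,0)\to(s,v)\to(x,v)$.

It remains to estimate $\nu$. Each subject defines signed measures $\mathcal N_A$ on $Q$ by
\begin{equation}\label{eq:count}
\int h\,d\mathcal N_A=(-1)^{|A|}\Big(\prod_{j\in A}\Gamma_j\Big)\int h(Y_A,y_{A^c})\,I(Y_{A^c}>y_{A^c})\,dy_{A^c}.
\end{equation}
Partition $Q$ into $m^2$ equal squares, where $m=\lceil n^{1/5}\rceil$. On each square take an orthonormal basis of the polynomials of degree at most two, and denote all these functions by $e_l$. From a subsample $\mathcal I$ we compute
\begin{equation}\label{eq:nuhat}
\hat\nu_A(y)=\sum_le_l(y)\,\frac1{|\mathcal I|}\sum_{i\in\mathcal I}a(Z_i)\int e_l\,d\mathcal N_{A,i},
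\end{equation}
and obtain $\hat\eta=(\hat\eta^{(1)},\hat\eta^{(2)})$ by substitution in \eqref{eq:path}. If $\hat B_1$ or $\hat B_2$ has no bounded inverse, we set $\hat\eta=0$.

\subsection{The bivariate pseudo-observations approach}\label{sec:po}
We consider two kinds of outcome $f(T)$. Each is described by a vector field $\varphi=(\varphi_1,\varphi_2)$ and a measure $w(dy)=w_{y_2}(dy_1)\,dy_2$, where the $w_s$ are measures on $[0,1)$ of uniformly bounded mass.

1) \emph{Restricted means.} Here $f(T)=\int I(T>y)\,w(dy)$ and $\varphi=0$. A point mass $w_s=\delta_s$ gives $\min(T_1,T_2,1)$, and $w_s=\delta_0$ gives $\min(T_2,1)$. Exchanging the coordinates and taking linear combinations also covers $\min\{\max(T_1,T_2),1\}$.

2) \emph{Joint survival at a point $t\in(0,1)^2$.} Here $f(T)=I(T>t)$. Fix a closed disc of radius $r$ centered at $t$ and contained in $(0,1)^2$. Let $w$ be the uniform distribution on this disc, and let
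\[
\varphi(y)=\frac{y-t}{2\pi}\left(\frac1{|y-t|^2}-\frac1{r^2}\right)_+ .
\]
The radius stays fixed as $n$ grows and causes no smoothing bias.

\begin{definition}
For weights $\eta=(\eta^{(1)},\eta^{(2)})$ let $\psi(X;\eta)=\psi_0+\psi_1+\psi_2$, where
\begin{align*}
\psi_0&=\int I(Y>y)\,\eta^{(1)}_0(y)\,w(dy)-\Gamma_2\int I(Y_1>s)\,\eta^{(1)}_1(s,Y_2)\,w_{Y_2}(ds),\\
\psi_1&=\Delta_1\Big\{\int_0^{Y_2}(\varphi_1\eta^{(1)}_0)(Y_1,s)\,ds-\Gamma_2\,(\varphi_1\eta^{(1)}_1)(Y)\Big\},\\
\psi_2&=\Delta_2\Big\{\int_0^{Y_1}(\varphi_2\eta^{(2)}_0)(s,Y_2)\,ds-\Gamma_1\,(\varphi_2\eta^{(2)}_1)(Y)\Big\}.
\end{align*}
Split the sample into two halves. The $i$th pseudo-observation is $\hat\theta_i=\psi(X_i;\hat\eta)$, with $\hat\eta$ computed from the half that does not contain $i$.
\end{definition}

This definition uses cross-fitting \citep{chernozhukov} in place of the jackknife. It is justified by the following exact identity.

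\begin{prop}\label{prop:unb}
With the true weights \eqref{eq:eta}, $E[\psi(X;\eta)\mid T,Z,U]=f(T)$ almost surely.
\end{prop}

Let $Z^*=(1,Z^T)^T$, and let $\mu$ be an inverse link function with a continuous positive derivative on $\mathbb R$, such as the inverse logit. The regression model is
\begin{equation}\label{eq:glm}
E[f(T)\mid Z]=\mu(\beta^{*T}Z^*),
\end{equation}
and $\hat\beta$ solves the generalized estimating equations
\begin{equation}\label{eq:gee}
\sum_{i=1}^nZ_i^*\{\hat\theta_i-\mu(\beta^TZ_i^*)\}=0 .
\end{equation}
Denote the $i$th summand at $\hat\beta$ by $\hat\xi_i$, and let $\hat M=n^{-1}\sum_i\mu'(\hat\beta^TZ_i^*)Z_i^*Z_i^{*T}$. The ordinary sandwich estimator is $\widehat{\rm var}(\hat\beta)=n^{-2}\hat M^{-1}\big(\sum_i\hat\xi_i\hat\xi_i^T\big)\hat M^{-1}$.

\subsubsection{Theoretical properties}
In addition to \eqref{eq:glm}, we assume the following.
\begin{itemize}
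\item[(C1)] $Z$ is bounded and $E[Z^*Z^{*T}]$ is nonsingular.
\item[(C2)] $F(\cdot\mid z)$ has continuous derivatives up to order three, bounded uniformly in $z$.
\item[(C3)] $B_1$ and $B_2$ are invertible throughout $Q$.
\end{itemize}
Condition (C3) involves only the distribution of the observed data, and it implies the conditions of Theorem~\ref{thm:id}(a). Put $M=E[\mu'(\beta^{*T}Z^*)Z^*Z^{*T}]$. Given $Z=z$, the densities of $Y$ on the events $\{\Delta_1\Gamma_2=1\}$ and $\{\Delta_2\Gamma_1=1\}$ are
\[
q_1(y\mid z)=\partial_1F(y\mid z)^T\partial_2G(y),\qquad q_2(y\mid z)=\partial_2F(y\mid z)^T\partial_1G(y).
\]

\begin{theorem}\label{thm:est}
Under \eqref{eq:glm} and (C1)--(C3), Equation~\eqref{eq:gee} has a unique solution with probability tending to one, and $\hat\beta\to\beta^*$ in probability.
\begin{enumerate}
\item[(a)] For a restricted mean, $\sqrt n(\hat\beta-\beta^*)\xrightarrow{d}N(0,M^{-1}\Sigma_wM^{-1})$. The matrix $\Sigma_w$ and a consistent estimator of it are given in Web Appendix B.
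\item[(b)] For the joint survival probability at $t$,
\[
\sqrt{\frac n{\log n}}\,(\hat\beta-\beta^*)\xrightarrow{d}N(0,M^{-1}\Sigma_tM^{-1}),\qquad
\Sigma_t=\frac1{8\pi}\sum_{j=1}^2\{\eta_1^{(j)}(t)\}^2\,E\big[q_j(t\mid Z)Z^*Z^{*T}\big].
\]
Moreover, $(n/\log n)\,\widehat{\rm var}(\hat\beta)\to M^{-1}\Sigma_tM^{-1}$ in probability.
\end{enumerate}
\end{theorem}

By Cramer's rule, $\eta_1^{(j)}=(G_1-G_2)/\det W_j$. Hence $\Sigma_t$ is positive definite at an interior law with $G_1(t)\ne G_2(t)$, and the usual Wald intervals are then asymptotically valid. The logarithm appears because $\psi$ just fails to have a finite variance, as happens in Wicksell's problem \citep{groeneboom}. The next result shows that it cannot be removed, even if $G$ is known.

\begin{theorem}\label{thm:low}
Let $\mathsf P$ be an interior law satisfying the conditions of Theorem~\ref{thm:est}(b), with $G_1(t)\ne G_2(t)$. Fix a unit vector $e\in\mathbb R^{p+1}$ and an integer $s\ge3$. There are $c_0>0$ and laws $\mathsf P_n$ such that, for all large $n$:
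\begin{enumerate}
\item[(i)] $\mathsf P_n$ satisfies the same conditions and has the same $G$ and the same law of $Z$ as $\mathsf P$. The difference $F^{(n)}-F$ tends to zero uniformly, together with its derivatives up to order $s$.
\item[(ii)] Every estimator of $e^T\beta$ based on $n$ observations has error at least $c_0\sqrt{\log n/n}$, with probability at least $1/4$, under one of $\mathsf P$ and $\mathsf P_n$.
\end{enumerate}
\end{theorem}

Proposition~\ref{prop:unb} and Theorem~\ref{thm:est} are proved in Web Appendix B, and Theorem~\ref{thm:low} in Web Appendix C.

\section{An example}
Let $Z$ be binary, with $\Pr(U=1\mid Z=1)=3/4$ and $\Pr(U=1\mid Z=0)=1/4$. Given $Z$ and $U=k$, let the four times be independent exponential variables, with failure rate $\lambda_k$ and censoring rate $\gamma_k$. Take $(\lambda_1,\gamma_1)=(1/2,5/2)$ and $(\lambda_2,\gamma_2)=(5/2,1/2)$, so that the healthier class leaves the study sooner. Conditions (C1)--(C3) hold with $a(Z)=(1,Z)^T$. At $t=(1/2,1/2)$ the joint survival probabilities are $0.475$ for $Z=1$ and $0.213$ for $Z=0$, and the log odds ratio is $1.21$.

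Because $\lambda_k+\gamma_k$ is the same in both classes, the class proportions in the risk set do not change over time. The Dabrowska estimator, computed separately in each stratum, therefore converges to
\[
\exp\{-(t_1+t_2)E(\lambda_U\mid Z)+t_1t_2\,{\rm var}(\lambda_U\mid Z)\}.
\]
These limits are $0.444$ and $0.163$, with a log odds ratio of $1.41$. Thus even complete adjustment for the covariate leaves a bias. The solution of \eqref{eq:gee} converges to the true coefficients. With $\sigma=y_1+y_2$, the weights that the method estimates are
\[
\eta_0^{(j)}(y)=\frac{5e^{\sigma/2}-e^{5\sigma/2}}4,\qquad \eta_1^{(j)}(y)=\frac{e^{\sigma/2}-e^{5\sigma/2}}2 .
\]

\section{Discussion}
Bivariate censoring is usually treated as a complication. Our results show that it also carries information about the censoring mechanism which a single failure time lacks. This information is enough to correct a regression analysis for an unmeasured binary confounder, and the number of classes that can be handled grows exponentially with the number of failure times.

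The assumptions remain substantive. The number of classes is bounded, and the covariates may be related to censoring only through the class. A discrete covariate with a direct effect on censoring can be handled by stratification, provided that the other covariates satisfy our conditions within each stratum. Condition (C3) fails under independent censoring, where the method of \cite{tmb} applies, and our limit theorems are not uniform near that boundary. Theorem~\ref{thm:id}(c) concerns an unrestricted $S$, and a restrictive regression model might identify more.

We have developed estimation only for $d=K=2$ with two censoring variables. Rates for larger $d$ and for a shared censoring variable are open, as is the smallest possible limiting variance. We have not studied finite-sample behavior. In particular, the terms neglected in Theorem~\ref{thm:est}(b) are smaller than the leading term by only a logarithmic factor, so the normal approximation may require large samples.

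\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{Web Appendix \Alph{section}}
\renewcommand{\thesubsection}{\Alph{section}.\arabic{subsection}}

\section{}
Here we prove Theorem~\ref{thm:id} and Proposition~\ref{prop:common}. The data determine the row space of $J(y)$, which amounts to a system of $2^d-K$ linear differential equations satisfied by every $G_k$. Section~\ref{app:red} reduces identification to showing that the only solutions are constant combinations of the $G_k$. Section~\ref{app:gen} shows that two equations generically suffice for this, and Section~\ref{app:non} shows that one does not.

\subsection{The observed distribution and the proof of Theorem~\ref{thm:id}(a)}\label{app:red}
\begin{lem}\label{lem:obs}
The measure $E[\mathcal N_A\mid Z=z]$ has density $N_A(\cdot\mid z)$. The function $N(\cdot\mid z)$ and the law of $X$ given $Z=z$ determine each other.
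\end{lem}
\begin{proof}
Given $T$, $Z$ and $U=k$, the density of $C_A$ at $y_A$ on the event $\{C_{A^c}>y_{A^c}\}$ is $(-1)^{|A|}\partial_AG_k(y)$. The conditional expectation of \eqref{eq:count} is therefore $\int_Qh(y)I(T>y)\partial_AG_k(y)\,dy$. Averaging over $(T,U)$ gives the first claim. Since $N$ is continuous, it is determined by the law of $X$.

Conversely, up to null sets, the events $\{Y_j>x\}$ and $\{x<Y_j\le x',\Gamma_j=1\}$ with $0\le x<1$ form a $\pi$-system that generates $(Y_j,\Delta_j,\Gamma_j)$. The probability of an intersection of such events, one for each $j$, is an integral of $(-1)^{|A|}N_A$ over $y_A$ for some $A$.
\end{proof}

\begin{lem}\label{lem:red}
Assume (R), and let $O$ be a relatively open, dense and connected subset of $Q$ on which $J$ has rank $K$. Suppose that $(\tilde F,\tilde G)$ defines a member of $\mathcal M_K$ with the same observed law. Then $\tilde J=\alpha J$ on $O$ for a smooth $K\times K$ matrix function $\alpha$. If $\partial_j\alpha=0$ on $O$ for all $j$, then $\tilde S=S$.
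\end{lem}
\begin{proof}
By Lemma~\ref{lem:obs}, $F^TJ=\tilde F^T\tilde J$ for almost every $z$. Hence
\[
J^TE[FF^T]J=\tilde J^TE[\tilde F\tilde F^T]\tilde J .
\]
At a point of $O$ where $E[FF^T]$ is nonsingular, the range of the left side is the $K$-dimensional row space of $J$. The range of the right side lies in the row space of $\tilde J$, whose dimension is at most $K$. The two row spaces therefore agree, and $\tilde J=\alpha J$ with $\alpha=\tilde JJ^T(JJ^T)^{-1}$. Such points are dense, so the identity holds on $O$ by continuity.

If the derivatives of $\alpha$ vanish, then $\alpha$ is constant. We then have $\tilde G=\alpha G$ and $F^T=\tilde F^T\alpha$ on $O$, and by continuity on $Q$. Since $G(0)=\tilde G(0)=\one$, it follows that $\alpha\one=\one$. Thus $S=F^T\one=\tilde F^T\alpha\one=\tilde S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(a)]
Apply Lemma~\ref{lem:red} with $O=Q$. For $j\notin A$, differentiate $\partial_A\tilde G=\alpha\,\partial_AG$ with respect to $y_j$ and subtract $\partial_{A\cup\{j\}}\tilde G=\alpha\,\partial_{A\cup\{j\}}G$. This gives $(\partial_j\alpha)W_j=0$. Since $W_j$ has full row rank, $\partial_j\alpha=0$.
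\end{proof}

\subsection{Generic identification}\label{app:gen}
When $K>2^{d-1}$, the matrix $W_j$ has too few columns for the preceding argument. We use the following result instead.

\begin{prop}\label{prop:alg}
Let $d\ge2$ and $K\le2^d-2$. There is a nonzero polynomial $\mathcal D$ in finitely many partial derivatives of $G_1,\ldots,G_K$ with the following property. Suppose that smooth functions $G_l$, $u$ and $\alpha_l$ on an open set satisfy
\begin{equation}\label{eq:sys}
\partial_Au=\sum_{l=1}^K\alpha_l\,\partial_AG_l\qquad\text{for all }A\subseteq[d].
\end{equation}
Then all first derivatives of all $\alpha_l$ vanish at every point where $\mathcal D[G]\ne0$.
\end{prop}

The idea is that a solution with nonconstant $\alpha$, if it existed for generic $G$, would have to survive every infinitesimal perturbation of $G$. To make this precise we use two facts about the $\mathbb L$-vector space $\Omega$ of K\"ahler differentials of a field $\mathbb L\supset\mathbb R$, with its universal derivation $\mathsf d:\mathbb L\to\Omega$. First, elements that are algebraically independent over $\mathbb R$ have $\mathbb L$-linearly independent differentials \citep[Theorem 16.14]{eisenbud}. Second, commuting $\mathbb R$-linear derivations $\partial_i$ of $\mathbb L$ extend to commuting additive maps of $\Omega$, with $\partial_i(x\,\mathsf dx')=(\partial_ix)\,\mathsf dx'+x\,\mathsf d(\partial_ix')$ \citep{johnson}. Thus the ring $\mathbb L[\partial]$ of differential operators with coefficients in $\mathbb L$ acts on $\Omega$.

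\begin{proof}[Proof of Proposition~\ref{prop:alg}]
\emph{Step 1: reduction to a field.} Let $\mathcal A$ be the real polynomial ring whose indeterminates are the formal partial derivatives, of all orders including zero, of the $G_l$, $u$ and the $\alpha_l$. Let $\mathcal A_0$ be the subring that involves only the $G_l$. Let $\mathfrak a$ be the ideal generated by the equations \eqref{eq:sys} and all their derivatives. Fix $j$ and $k$. It suffices to show that $\mathfrak a$ meets the multiplicative set
\[
\mathcal S=\{D\cdot(\partial_j\alpha_k)^s:\ 0\ne D\in\mathcal A_0,\ s\ge0\}.
\]
Indeed, elements of $\mathfrak a$ vanish on every smooth solution, and we can take $\mathcal D$ to be the product of the resulting polynomials $D$ over $j$ and $k$.

Suppose that $\mathfrak a\cap\mathcal S=\emptyset$. Choose a prime ideal $\mathfrak q\supseteq\mathfrak a$ disjoint from $\mathcal S$. Let $\mathfrak p$ be the kernel of the Taylor homomorphism
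\[
\mathcal A\to(\mathcal A/\mathfrak q)[[x_1,\ldots,x_d]],\qquad b\mapsto\sum_{\tau\in\mathbb N_0^d}(\partial^\tau b\bmod\mathfrak q)\,\frac{x^\tau}{\tau!}.
\]
The target is an integral domain, so $\mathfrak p$ is prime. It is also closed under differentiation, and $\mathfrak a\subseteq\mathfrak p\subseteq\mathfrak q$. The fraction field $\mathbb L$ of $\mathcal A/\mathfrak p$ therefore has commuting derivations $\partial_1,\ldots,\partial_d$. In $\mathbb L$ the equations \eqref{eq:sys} hold, the elements $\partial^\tau G_l$ are algebraically independent over $\mathbb R$, and $\partial_j\alpha_k\ne0$.

\emph{Step 2: two equations.} By algebraic independence, any $K$ columns of $J$ form a basis of $\mathbb L^K$. Since $K\le2^d-2$, we can express the columns $[d]$ and $[d]\setminus\{j\}$ through $K$ of the remaining ones. This gives operators $P_1$ and $P_2$ that are $\mathbb L$-linear combinations of the $\partial_A$ and annihilate every $G_l$. Their orders are $d$ and $d-1$, and their principal symbols are
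\[
p_1(x)=x_1\cdots x_d,\qquad p_2(x)=x_1\cdots x_d\sum_{i=1}^d\frac{c_i}{x_i},\qquad\text{with } c_j=1.
\]
Applying $\mathsf d$ to \eqref{eq:sys} gives
\[
\partial_A\mathsf du=\sum_l\alpha_l\,\partial_A\mathsf dG_l+\sum_l(\partial_AG_l)\,\mathsf d\alpha_l .
\]
Multiply by the coefficient of $\partial_A$ in $P_i$ and sum over $A$. The last term drops out because $P_iG_l=0$, leaving
\begin{equation}\label{eq:lin}
P_i\,\mathsf du=\sum_l\alpha_lP_i\,\mathsf dG_l,\qquad i=1,2.
\end{equation}

\emph{Step 3: eliminating $\mathsf du$.} Consider the $\mathbb L$-linear map $(R_1,R_2)\mapsto R_1P_1+R_2P_2$ on pairs of operators of order at most $s$. Its domain has dimension $2\binom{s+d}d$ and its range has dimension at most $\binom{s+2d}d$, so it has a nontrivial kernel for large $s$. Take a nonzero pair with $R_1P_1+R_2P_2=0$. Principal symbols multiply under composition. Hence both $R_i$ are nonzero, the two products have a common order $s_0$, and the principal symbols $r_i$ of the $R_i$ satisfy
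\begin{equation}\label{eq:sym1}
r_1p_1+r_2p_2=0 .
\end{equation}
Apply $R_i$ to \eqref{eq:lin} and add, to obtain $\sum_l(R_1\alpha_lP_1+R_2\alpha_lP_2)\,\mathsf dG_l=0$. Here $\alpha_l$ acts by multiplication. The elements $\partial^\tau\mathsf dG_l=\mathsf d(\partial^\tau G_l)$ are linearly independent, so $R_1\alpha_kP_1+R_2\alpha_kP_2=0$ as an operator. Subtracting this from $(R_1P_1+R_2P_2)\alpha_k=0$ yields
\begin{equation}\label{eq:comm}
R_1(P_1\alpha_k-\alpha_kP_1)+R_2(P_2\alpha_k-\alpha_kP_2)=0 .
\end{equation}

\emph{Step 4: the contradiction.} Let $V=\sum_i(\partial_i\alpha_k)\,\partial/\partial x_i$. By Leibniz's rule, $P_i\alpha_k-\alpha_kP_i$ has order at most ${\rm ord}(P_i)-1$, and its symbol in that order is $Vp_i$. The terms of order $s_0-1$ in \eqref{eq:comm} thus give $r_1Vp_1+r_2Vp_2=0$. Together with \eqref{eq:sym1}, this implies $p_1Vp_2-p_2Vp_1=0$, that is,
\[
0=V(p_2/p_1)=-\sum_{i=1}^d\frac{c_i\,\partial_i\alpha_k}{x_i^2}.
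\]
Since $c_j=1$, we get $\partial_j\alpha_k=0$, which contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id}(b)]
Let $s\ge d$ bound the orders of the derivatives in $\mathcal D$, and put $m_0=s+1$. Fix $y\in(0,1)^d$. The linear map from $H$ to its derivatives of order at most $s$ at $y$ is onto: given a Taylor polynomial $b(x)$ at $y$, take $H(x)=b(x)-b(0)(1-x_1/y_1)^{s+1}$. This has two consequences.

First, $\mathcal D[G^0+H](y)$ is a nonzero polynomial in $H$. So for almost every $H$ it is nonzero at all rational points of $(0,1)^d$.

Second, $(y,H)\mapsto J(y)$ is a submersion. The transversality theorem \citep[Chapter 2]{guillemin} then states that, for a given submanifold of the target and almost every $H$, the map $y\mapsto J(y)$ is transversal to it. The matrices of rank $l<K$ form a submanifold of codimension $(K-l)(2^d-l)\ge3$. Hence, for almost every $H$, the set where $J$ has rank less than $K$ is a relatively closed finite union of submanifolds of codimension at least $3$ in $(0,1)^d$. Its complement $O$ in $(0,1)^d$ is open, dense and connected.

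Apply Lemma~\ref{lem:red} with this $O$. Each $\tilde G_k$, together with the $k$th row of $\alpha$, satisfies \eqref{eq:sys}. By Proposition~\ref{prop:alg}, the derivatives of $\alpha$ vanish at the rational points of $O$, and hence on $O$. Thus $\tilde S=S$.
\end{proof}

\subsection{Failure of identification}\label{app:non}
We use the following elementary fact. Suppose that a function $h$ on $Q$ has continuous derivatives $\partial_Ah$ with $(-1)^{|A|}\partial_Ah\ge0$ for all $A$. Then $h$ is the survival function of a measure of mass $h(0)$ on $((0,1]\cup\{\infty\})^d$. On the face where exactly the coordinates in $A$ are finite, this measure has density $(-1)^{|A|}\partial_Ah(y_A,\one_{A^c})$. Consequently, a uniformly small perturbation of these derivatives at an interior law, with $G$ kept smooth, defines another member of $\mathcal M_K$, provided that $G(0)=\one$ and $S(0\mid z)=1$ are preserved.

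\begin{proof}[Proof of Theorem~\ref{thm:id}(c)]
Since $J_0$ is invertible, there is an operator $L=\sum_A\ell_A\partial_A$ with smooth coefficients, indexed by the columns of $J_0$, such that $LG_k=1$ for $k\le K_0$. If $d\ge2$, there is also an operator $P=\partial_{[d]}-\sum_{B\ne[d]}p_B\partial_B$ with smooth coefficients such that $PG_k=0$ for $k\le K_0$. If $d=1$, put $P=0$.

\emph{Step 1: a smooth $u$ with $Pu=0$ and $Lu$ nonconstant.} If $\ell_A\equiv0$ for all nonempty $A$, then $G_1=G_2$, contradicting the invertibility of $J_0$. So $\ell_A(y^*)\ne0$ for some nonempty $A$ and some $y^*\in Q$. Choose $j\in A$ and put
\[
v(y)=(y_j-y_j^*)\prod_{i\in A}(y_i-y_i^*).
\]
For $d=1$ take $u=v$. For $d\ge2$, let $\mathcal J_i$ denote integration in $y_i$ starting from $y_i^*$, and let $\mathcal J_B=\prod_{i\in B}\mathcal J_i$. Take $u=v+\mathcal J_{[d]}h$, where $h$ solves the Volterra equation
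\[
h-\sum_{B\ne[d]}p_B\,\mathcal J_{B^c}h=-Pv .
\]
This equation is equivalent to $Pu=0$. To solve it, equip $C^s(Q)$ with the norm
\[
\max_{|\tau|\le s}\ \sup_y\ \lambda^{-|\tau|}e^{-\lambda\sum_i|y_i-y_i^*|}\,|\partial^\tau h(y)|,\qquad\lambda\ge1 .
\]
Each $\mathcal J_i$ has operator norm at most $1/\lambda$, and multiplication by $p_B$ is bounded uniformly in $\lambda$. For large $\lambda$ the contraction principle gives a unique solution in $C^s(Q)$. As $s$ is arbitrary, $h$ is smooth.

At $y^*$, the functions $u$ and $v$ have the same derivatives $\partial^\tau$ whenever some $\tau_i$ is zero. All of these vanish except $\partial_j\partial_Au(y^*)=2$, and then $Pu=0$ gives $\partial_{[d]}u(y^*)=0$. Therefore $\partial_j(Lu)(y^*)=2\ell_A(y^*)\ne0$, and the same formula holds for $d=1$. Replacing $u$ by $u-u(0)G_1$, we may also assume that $u(0)=0$.

\emph{Step 2: an equivalent law.} By the invertibility of $J_0$ and the equation $Pu=0$, there is a smooth vector $\alpha$, with $\alpha_k=0$ for $k>K_0$, such that $\partial_Bu=\alpha^T\partial_BG$ for all $B\subseteq[d]$. It follows that $Lu=\alpha^T\one$ and $\alpha(0)^T\one=u(0)=0$. Define
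\[
\tilde G_1=G_1+\varepsilon u,\qquad \tilde G_k=G_k\ \ (k>1),\qquad \tilde F=F-\frac{\varepsilon F_1}{1+\varepsilon\alpha_1}\,\alpha .
\]
Then $\tilde F_1=F_1/(1+\varepsilon\alpha_1)$, so that
\[
\tilde F^T\tilde J=(\tilde F+\varepsilon\tilde F_1\alpha)^TJ=F^TJ,\qquad \tilde S=S-\varepsilon\tilde F_1\,Lu .
\]
In particular $\tilde G(0)=\one$ and $\tilde S(0\mid z)=1$. For small $\varepsilon\ne0$, and with the law of $Z$ unchanged, this defines a member of $\mathcal M_K$. It has the same observed law by Lemma~\ref{lem:obs}. Since $Lu$ is not identically zero, $\tilde S(\cdot\mid z)\ne S(\cdot\mid z)$ for every $z$.
\end{proof}

\subsection{A single censoring variable}
\begin{proof}[Proof of Proposition~\ref{prop:common}]
The data determine $F(y\mid z)^TG(\max y)$, which equals $\Pr(Y>y\mid z)$ on $[0,1)^2$. For $x<c$ they also determine
\[
b_1(x,c)=F(x,c\mid z)^TG'(c),\qquad b_2(x,c)=F(c,x\mid z)^TG'(c).
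\]
Indeed, $-b_1$ is the density of $Y_2$ at $c$ on $\{Y_1>x,\Gamma_2=1\}$, and $b_2$ is its mirror image. As $x\uparrow c$,
\[
\partial_cb_1(x,c)-\partial_xb_2(x,c)\to F(c,c\mid z)^TG''(c).
\]
Thus $F(c,c\mid z)^T[G,G',G''](c)$ is determined. As in Lemma~\ref{lem:red}, any other representation has a matrix $[\tilde G,\tilde G',\tilde G'']$ with the same row space. So each $\tilde G_k$ solves the second-order linear differential equation whose fundamental solutions are $G_1$ and $G_2$. Hence $\tilde G=\alpha G$ for a constant matrix with $\alpha\one=\one$. Finally, $F(y\mid z)^T[G,G'](\max y)$ is determined by the data. This gives $F^T=\tilde F^T\alpha$, and so $S=\tilde S$.
\end{proof}

\section{}
Here we prove Proposition~\ref{prop:unb} and Theorem~\ref{thm:est}. We write $\norm{\cdot}_\infty$ for the supremum over all points of $Q$, and $c$ for constants that may change from line to line. To simplify notation we take $n$ even.

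\subsection{The conditional expectation of the pseudo-observations}
\begin{proof}[Proof of Proposition~\ref{prop:unb}]
Let $\tilde\eta$ be any bounded weights. Given $T$, $Z$ and $U=k$, the event $\{C>y\}$ has probability $G_k(y)$, and $C_2$ has density $-\partial_2G_k(y)$ at $y_2$ on the event $\{C_1>y_1\}$. Therefore
\begin{equation}\label{eq:cond}
\begin{aligned}
E[\psi_0(X;\tilde\eta)\mid T,Z,U=k]&=\int I(T>y)\,(W_1\tilde\eta^{(1)})_k(y)\,w(dy),\\
E[\psi_1(X;\tilde\eta)\mid T,Z,U=k]&=I(T_1\le1)\int_0^{T_2\wedge1}\varphi_1(T_1,s)\,(W_1\tilde\eta^{(1)})_k(T_1,s)\,ds,
\end{aligned}
\end{equation}
and symmetrically for $\psi_2$. For the true weights, $W_j\eta^{(j)}=\one$. This proves the claim for restricted means.

For the survival probability, note that $\varphi$ vanishes on the boundary of $Q$. The conditional expectation of $\psi_1+\psi_2$ is thus the outward flux of $\varphi$ through the boundary of the rectangle $[0,T_1\wedge1]\times[0,T_2\wedge1]$. Away from $t$, the field is locally Lipschitz, with divergence $-1/(\pi r^2)$ inside the disc and $0$ outside it. Its flux through a small circle around $t$ tends to $1$. Almost surely $t$ is not on the boundary of the rectangle. By the divergence theorem the flux equals $I(T>t)-\int I(T>y)\,w(dy)$. Adding the contribution of $\psi_0$ gives $I(T>t)$.
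\end{proof}

We record two bounds. Direct integration gives
\begin{equation}\label{eq:phi}
\int_0^1|\varphi_1(y)|\,dy_2\le\frac12,\qquad
\int_0^1|\varphi_1(y)|\,dy_1\le\frac1{2\pi}\log\Big\{1+\frac{r^2}{(y_2-t_2)^2}\Big\},
\end{equation}
and symmetrically for $\varphi_2$. Let $\mathcal E=1$ for a restricted mean, and $\mathcal E=1+|Y-t|^{-1}$ for the survival probability. The function $\psi$ is linear in the weights, and the first bound in \eqref{eq:phi} gives
\begin{equation}\label{eq:env}
|\psi(X;\tilde\eta)|\le c\norm{\tilde\eta}_\infty\mathcal E .
\end{equation}
By (C2), $Y$ has a bounded density on $(0,1)^2$, so $E[\mathcal E^{3/2}]<\infty$.

\subsection{The estimating functional of the weights}
Regard $\nu=(\nu_A)$ as a function from $Q$ to $\mathbb R^8$, and denote the right side of \eqref{eq:path} by $\mathcal H(\nu)$.

\begin{lem}\label{lem:formula}
Under (C3), $\mathcal H(\nu)=\eta^{(1)}$. There are bounded kernels $k_1$ and $k_2$ such that, for measurable $h$ with $\norm h_\infty$ small enough,
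\begin{equation}\label{eq:expand}
\{\mathcal H(\nu+h)-\mathcal H(\nu)\}(x,v)=\int_0^1k_1(x,v,s)h(s,v)\,ds+\int_Qk_2(x,v,y)h(y)\,dy+O(\norm h_\infty^2)
\end{equation}
uniformly in $(x,v)\in Q$. The kernels depend continuously on $\nu$ in supremum norm. The same holds for $\eta^{(2)}$ with the coordinates exchanged.
\end{lem}
\begin{proof}
We have $\partial_j(W_j^{-1})=\Lambda_jW_j^{-1}$. Consequently,
\[
\Phi_1(x,s;v)=W_1(x,v)^{-1}W_1(s,v),\qquad \Phi_2(v,0;s)=W_2(s,v)^{-1}W_2(s,0).
\]
Since $B_1^{-1}B_2=W_1^{-1}W_2$, the product in \eqref{eq:path} telescopes:
\[
\mathcal H(\nu)(x,v)=W_1(x,v)^{-1}\int_0^1\{G(s,0)+(s-1)\partial_1G(s,0)\}\,ds=W_1(x,v)^{-1}G(0,0).
\]
This is $\eta^{(1)}(x,v)$, because $G(0,0)=\one$.

By (C3) and compactness, $\Lambda_1(y)$, $\Lambda_2(y)$ and $(B_1^{-1}B_2)(y)$ are smooth functions of $\nu(y)$, with derivatives bounded near the true values. Their increments are therefore bounded linear functions of $h(y)$, up to $O(\norm h_\infty^2)$. Mark perturbed quantities by a tilde. Duhamel's formula gives
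\[
(\tilde\Phi_1-\Phi_1)(x,s;v)=\int_s^x\Phi_1(x,x';v)\,(\tilde\Lambda_1-\Lambda_1)(x',v)\,\tilde\Phi_1(x',s;v)\,dx' .
\]
By Gronwall's inequality $\tilde\Phi_1$ is bounded, so this difference is $O(\norm h_\infty)$. Replacing $\tilde\Phi_1$ by $\Phi_1$ in the integral then changes it by $O(\norm h_\infty^2)$. The same argument applies to $\Phi_2$.

Now expand the product in \eqref{eq:path}. The linear terms from the first two factors integrate $h$ along the horizontal line at height $v$, and they define $k_1$. The linear term from the third factor integrates $h(s,v')$ over $s\in[0,1]$ and $v'\in[0,v]$, and it defines $k_2$. Both kernels are sums and integrals of products of the $\Phi_j$, smooth functions of $\nu$ and fixed bounded functions. They are therefore bounded and continuous in $\nu$.
\end{proof}

For a matrix function $\kappa=(\kappa_A)$ with eight columns and entries in $L^2(Q)$, define
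\[
\zeta_\kappa=\sum_A\int\kappa_A(y)\,a(Z)\,\mathcal N_A(dy).
\]

\begin{lem}\label{lem:nu}
Let $\hat\nu$ be computed from a half $\mathcal I$ of the sample. Then $\norm{\hat\nu-\nu}_\infty=O_P(n^{-3/10}\sqrt{\log n})$, and for every fixed $\kappa\in L^2(Q)$,
\[
\int_Q\kappa\,(\hat\nu-\nu)\,dy=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}(\zeta_{\kappa,i}-E\zeta_\kappa)+o_P(n^{-1/2}).
\]
\end{lem}
\begin{proof}
The measure $(-1)^{|A|}\mathcal N_A$ is nonnegative with mass at most one, and its expectation has a bounded density. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:L2}
E|\zeta_\kappa|^2\le c\norm\kappa_{L^2}^2 .
\end{equation}
Let $\Pi_m$ be the orthogonal projection on the span of the $e_l$. By Lemma~\ref{lem:obs}, $E\hat\nu=\Pi_m\nu$. By (C2), $\nu$ has bounded third derivatives. Since $\Pi_m$ reproduces quadratics on each square and is bounded in supremum norm uniformly in $m$, we have $\norm{\Pi_m\nu-\nu}_\infty=O(m^{-3})=O(n^{-3/5})$.

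Each coefficient in \eqref{eq:nuhat} is an average of variables bounded by $cm$, with variance at most $c$. By Bernstein's inequality and a union bound, all $O(m^2)$ coefficients are within $O_P(\sqrt{\log n/n})$ of their means. At any point at most six of the $e_l$ are nonzero, and $|e_l|\le cm$. This proves the first claim.

For the second claim, $\int\kappa(\hat\nu-\Pi_m\nu)\,dy$ is the centered average of $\zeta_{\Pi_m\kappa,i}$. As $\Pi_m\kappa\to\kappa$ in $L^2(Q)$, the bound \eqref{eq:L2} allows us to replace $\Pi_m\kappa$ by $\kappa$ at a cost of $o_P(n^{-1/2})$. The remaining term $\int\kappa(\Pi_m\nu-\nu)\,dy$ is $O(n^{-3/5})$.
\end{proof}

\subsection{Expansion of the estimating equations}
Let $\xi=Z^*\{\psi(X;\eta)-\mu(\beta^{*T}Z^*)\}$. By Proposition~\ref{prop:unb} and \eqref{eq:glm}, $E\xi=0$.

\begin{lem}\label{lem:ee}
There is a fixed $\kappa\in L^2(Q)$, bounded in the case of a restricted mean, such that
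\[
\frac1n\sum_{i=1}^nZ_i^*\{\hat\theta_i-\mu(\beta^{*T}Z_i^*)\}=\frac1n\sum_{i=1}^n(\xi_i+\zeta_{\kappa,i}-E\zeta_\kappa)+o_P(n^{-1/2}).
\]
\end{lem}
\begin{proof}
Condition on one half of the sample and let $\hat\eta$ be its weights. Lemmas~\ref{lem:formula} and~\ref{lem:nu} give $\norm{\hat\eta-\eta}_\infty=O_P(n^{-3/10}\sqrt{\log n})$. We need the average of $Z_i^*\psi(X_i;\hat\eta-\eta)$ over the other half. For independent centered variables, \cite{vonbahr} showed that $E|\sum_iV_i|^{3/2}\le2\sum_iE|V_i|^{3/2}$. With \eqref{eq:env}, this shows that the average differs from its conditional mean by
\[
O_P(n^{-1/3}\norm{\hat\eta-\eta}_\infty)=o_P(n^{-1/2}).
\]

By \eqref{eq:cond}, the conditional mean is $\sum_j\int\rho_j(dy)\,(\hat\eta^{(j)}-\eta^{(j)})(y)$, where
\begin{align*}
\rho_1(dy)&=E[Z^*F(y\mid Z)^T]W_1(y)\,w(dy)-E[Z^*\partial_1F(y\mid Z)^T]W_1(y)\,\varphi_1(y)\,dy,\\
\rho_2(dy)&=-E[Z^*\partial_2F(y\mid Z)^T]W_2(y)\,\varphi_2(y)\,dy .
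\end{align*}
Write $\rho_1(dx,dv)=\rho_{1,v}(dx)\,dv$. By the second bound in \eqref{eq:phi}, the total variation of $\rho_{1,v}$ is a square-integrable function of $v$. For a restricted mean it is bounded. Substituting \eqref{eq:expand} with $h=\hat\nu-\nu$, the term $j=1$ becomes $\int\kappa^{(1)}h\,dy+O(\norm h_\infty^2)$, with
\[
\kappa^{(1)}(s,v)=\int\rho_{1,v}(dx)\,k_1(x,v,s)+\int\rho_1(dx,dv')\,k_2\{x,v',(s,v)\}.
\]
This function is in $L^2(Q)$. The term $j=2$ gives $\kappa^{(2)}\in L^2(Q)$ by symmetry, and we put $\kappa=\kappa^{(1)}+\kappa^{(2)}$. The remainder is $O_P(n^{-3/5}\log n)=o_P(n^{-1/2})$. Apply Lemma~\ref{lem:nu} and average over the two halves.
\end{proof}

\subsection{Conclusion}
\begin{proof}[Proof of Theorem~\ref{thm:est}]
Let $\Psi_n(\beta)$ be the left side of \eqref{eq:gee} divided by $n$. By Lemma~\ref{lem:ee} and the law of large numbers, $\Psi_n(\beta^*)\to0$ in probability. The derivative of $\Psi_n$ is $-n^{-1}\sum_i\mu'(\beta^TZ_i^*)Z_i^*Z_i^{*T}$. It does not involve the pseudo-observations, and by (C1) it converges locally uniformly to a continuous negative definite limit.

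Fix any small sphere around $\beta^*$. With probability tending to one, $\Psi_n$ is the gradient of a strictly concave function, and $(\beta-\beta^*)^T\Psi_n(\beta)<0$ on the sphere. There is then a unique root, and it lies inside the sphere. Hence $\hat\beta$ is consistent, $\hat M\to M$ in probability, and
\begin{equation}\label{eq:beta}
\hat\beta-\beta^*=\{M+o_P(1)\}^{-1}\Psi_n(\beta^*).
\end{equation}

(a) Here $\xi$ and $\zeta_\kappa$ are bounded. Lemma~\ref{lem:ee}, \eqref{eq:beta} and the central limit theorem give the result, with
\[
\Sigma_w={\rm var}(\xi+\zeta_\kappa).
\]
In this case $\kappa$ depends only on $\nu$ and on $E[Z^*F^T]W_1=E[Z^*(N_\emptyset,N_2)]$, and it does so continuously in supremum norm. Both functions are estimated uniformly consistently by \eqref{eq:nuhat}, using $Z^*$ in place of $a(Z)$ for the second. The plug-in estimate thus satisfies $\norm{\hat\kappa-\kappa}_\infty\to0$ in probability. Since $|\zeta_{\hat\kappa,i}-\zeta_{\kappa,i}|\le c\norm{\hat\kappa-\kappa}_\infty$ and $\max_i|\hat\xi_i-\xi_i|=o_P(1)$, the sample covariance of $\hat\xi_i+\zeta_{\hat\kappa,i}$ is consistent for $\Sigma_w$.

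(b) By \eqref{eq:L2}, the centered average of the $\zeta_{\kappa,i}$ is $O_P(n^{-1/2})$, which is negligible. It remains to study $\sum_i\xi_i$. The true weights are smooth, so the first bound in \eqref{eq:phi} gives
\[
\xi=-Z^*\,\frac{\Delta_1\Gamma_2\,\eta_1^{(1)}(t)(Y_1-t_1)+\Delta_2\Gamma_1\,\eta_1^{(2)}(t)(Y_2-t_2)}{2\pi|Y-t|^2}+\text{a bounded term}.
\]
The two events in the numerator are disjoint, and each $q_j(\cdot\mid z)$ is Lipschitz, uniformly in $z$. Also,
\[
\int_{\epsilon<|x|<r}\frac{x_j^2}{4\pi^2|x|^4}\,dx=\frac1{4\pi}\log\frac r\epsilon .
\]
Therefore, as $\epsilon\to0$,
\begin{equation}\label{eq:trunc}
E[\xi\xi^TI(|Y-t|>\epsilon)]=2\log(1/\epsilon)\,\Sigma_t+O(1).
\end{equation}

Take $\epsilon_n=n^{-1/2}(\log n)^{-1/4}$ and let $\xi_i'=\xi_iI(|Y_i-t|>\epsilon_n)$. The probability that $\xi_i'\ne\xi_i$ for some $i\le n$ is $O(n\epsilon_n^2)=o(1)$. Since $E\xi=0$, we have $n|E\xi_i'|=O(n\epsilon_n)=o(\sqrt{n\log n})$. Moreover $|\xi_i'|\le c/\epsilon_n=o(\sqrt{n\log n})$, so Lindeberg's condition holds. By \eqref{eq:trunc},
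\[
(n\log n)^{-1/2}\sum_{i=1}^n\xi_i\xrightarrow{d}N(0,\Sigma_t).
\]
Together with Lemma~\ref{lem:ee} and \eqref{eq:beta}, this gives the limiting distribution.

For the sandwich estimator, $E|\xi_i'|^4=O(\epsilon_n^{-2})$. Each entry of $\sum_i\xi_i'\xi_i'^T$ thus has variance $O(n^2\sqrt{\log n})$, and Chebyshev's inequality gives $(n\log n)^{-1}\sum_i\xi_i\xi_i^T\to\Sigma_t$ in probability. The same truncation shows that $\sum_i\mathcal E_i^2=O_P(n\log n)$. By \eqref{eq:env} and the consistency of $\hat\eta$ and $\hat\beta$, we have $\max_i|\hat\xi_i-\xi_i|/\mathcal E_i=o_P(1)$. Hence $(n\log n)^{-1}\sum_i\hat\xi_i\hat\xi_i^T\to\Sigma_t$ in probability, as required.
\end{proof}

\section{}
Here we prove the lower bound. We perturb $F$ in a direction that leaves the probability of being at risk unchanged. The observed densities then involve only first derivatives of the perturbation, and in the plane a function can equal one at a point while its gradient is small in $L^2$.

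\begin{proof}[Proof of Theorem~\ref{thm:low}]
Let $\omega:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. With $r$ as in Section~\ref{sec:po} and $L_n=(\log n)/(4s)$, define
\[
\chi_n(y)=\omega\Big(\frac1{L_n}\log\frac r{|y-t|}\Big),\qquad \chi_n(t)=1 .
\]
This function is smooth, vanishes for $|y-t|\ge r$, and equals one for $|y-t|\le re^{-L_n}$. Its derivatives up to order $s$ are $O(e^{sL_n})=O(n^{1/4})$. Inside the disc, $\chi_n\le cL_n^{-1}\log(r/|y-t|)$ and $|\nabla\chi_n|\le c/(L_n|y-t|)$. Integrating in polar coordinates gives
\begin{equation}\label{eq:energy}
\int_Q(\chi_n^2+|\nabla\chi_n|^2)\,dy\le c/L_n .
\end{equation}

Put $\delta_n=2c_0\sqrt{\log n/n}$, $\beta_n=\beta^*+\delta_ne$ and $G^\perp=(G_2,-G_1)^T$. Define
\[
F^{(n)}(y\mid z)=F(y\mid z)+b_n(z)\chi_n(y)G^\perp(y),\qquad
b_n(z)=\frac{\mu(\beta_n^Tz^*)-\mu(\beta^{*T}z^*)}{G_2(t)-G_1(t)} .
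\]
Since $|b_n|\le c\delta_n$ and $\delta_nn^{1/4}\to0$, the perturbation tends to zero with its derivatives up to order $s$. It also vanishes near the boundary of $Q$. By the fact stated at the start of Section~\ref{app:non}, for large $n$ the pair $(F^{(n)},G)$ defines an interior law $\mathsf P_n$, and (C1)--(C3) continue to hold. By construction $S^{(n)}(t\mid z)=\mu(\beta_n^Tz^*)$, so \eqref{eq:glm} holds with coefficient $\beta_n$. This proves (i).

The two observed laws agree on $\{\max(Y_1,Y_2)=1\}$. On $(0,1)^2$, the four patterns of failure and censoring have conditional densities
\[
F^T\partial_{12}G,\qquad \partial_1F^T\partial_2G,\qquad \partial_2F^T\partial_1G,\qquad \partial_{12}F^TG,
\]
and these are bounded away from zero because $\mathsf P$ is interior. Under the perturbation, the only term that contains a second derivative of $\chi_n$ is $b_n(\partial_{12}\chi_n)(G^\perp)^TG$, and it is zero. Each density therefore changes by at most $c\delta_n(\chi_n+|\nabla\chi_n|)$. By \eqref{eq:energy}, the chi-squared divergence between the two laws of $(X,Z)$ is at most $c\delta_n^2/L_n=16cs\,c_0^2/n$.

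Choose $c_0$ so small that this is at most $1/(2n)$. The Kullback--Leibler divergence between the two samples is then at most $1/2$, and by Pinsker's inequality their total variation distance is at most $1/2$. An estimator cannot be at distance less than $\delta_n/2$ from both $e^T\beta^*$ and $e^T\beta_n$. The probabilities of an error of at least $\delta_n/2$ under the two laws therefore sum to at least $1/2$, which proves (ii).
\end{proof}

\end{document}
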